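# Optimal order error estimates for semilinear parabolic control problems with a nondegenerate mean value state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dG(0)cG(1) discretization of semilinear parabolic control problems in two space dimensions with time-dependent controls, control bounds, and a bound on a weighted spatial mean of the state at every time. Under a linearized Slater condition and a weak second order sufficient condition, the known $L^2$ rate for the control is $k^{1/2}+h$, up to logarithms. We prove the rate $k+h^2$, without logarithms, under three further hypotheses. The nonlinearity is $H^1$ in time along the optimal state. Near each contact time, some control that acts directly on the constraint stays away from its bounds. Finally, either the multiplier has no atom at the final time, or the weight and the control profiles are sufficiently regular. Examples show that the rate is sharp and that none of the three hypotheses can be omitted.

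## 1. Introduction

Let $I=(0,T)$ and $\Omega\subset\mathbb R^2$. We investigate how fast finite element solutions converge for the problem

$$\text{minimize}\quad \frac12\int_I\int_\Omega (u-u_d)^2\,dx\,dt+\frac\alpha2\int_I|q|^2\,dt, \tag{1a}$$

in which the control $q:I\to\mathbb R^m$ determines the state through

$$\partial_tu-\Delta u+d(t,x,u)=\sum_{i=1}^m q_i(t)g_i(x),\qquad u|_{I\times\partial\Omega}=0,\qquad u(0)=u_0, \tag{1b}$$

and the constraints are

$$q_{min}\le q(t)\le q_{max}\ \text{ a.e. in } I,\qquad \int_\Omega u(t,x)\omega(x)\,dx\le0\ \text{ for all }t\in\bar I. \tag{1c}$$

Ludovici, Neitzel and Wollner [11, Theorem 33] analyzed the scheme that is piecewise constant in time, with step size $k$, and piecewise linear in space, with mesh size $h$. Assuming a linearized Slater condition and the weak second order sufficient condition (SSC) of [3], they obtained

$$\|\bar q-\bar q_{kh}\|^2_{L^2(I,\mathbb R^m)}\le c\Big(k\big(\log\tfrac Tk+1\big)^{1/2}+h^2\big(\log\tfrac Tk+1\big)\Big). \tag{2}$$

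The same order $k^{1/2}+h$, up to logarithms, is known for the linear heat equation [12], for constraints that are pointwise in space and time [5], and for the Stokes system [10]. Section 7 of [10] asks how additional regularity could be turned into better error estimates. We are not aware of a published improvement of (2).

More is known for ordinary differential equations with state constraints of first order. Hager [9] proved Lipschitz regularity of control and multiplier under an independence condition on the active constraints. Dontchev and Hager [8] obtained first order convergence of Euler's method from independence and coercivity. Bonnans and Festa [1] proved first order in the maximum norm, under either a strong SSC or a weaker one combined with hypotheses on the junction points. For parabolic equations, Bonnans and Jaisson [2] used the integrated multiplier to show that control and multiplier are continuous in time.

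Our main result, Theorem 14, doubles both orders in (2):

$$\|\bar q-\bar q_{kh}\|_{L^2(I,\mathbb R^m)}\le c\,(k+h^2). \tag{3}$$

It holds for every discrete KKT point in a fixed neighborhood of $\bar q$, with no coupling between $k$ and $h$. The SSC is the one used in [11]. We assume neither strict complementarity nor that the contact set consists of finitely many arcs.

We do add three hypotheses to those of [11], collected in Assumption 3. They are time regularity of $d$, an independence condition at contact times, and a condition at $t=T$. The last is void if the state constraint is inactive at $T$, and weaker versions of it give the rates $(k+h^2)^{(1+s)/2}$, $0\le s<1$. Some addition is unavoidable: we show that the power of $k$ in (2) cannot be improved under the hypotheses of [11] alone.

The square root in (2) arises because the error in the constraint is paired with a measure that is only known to be bounded. We estimate that error in $H^1$ with respect to time, where it is still of order $k+h^2$. We then pair it with the error in the integrated multiplier, which we bound by the control error.

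The integrated multiplier and the independence condition come from [9, 8, 2]. The concluding argument by contradiction follows a pattern familiar from control constrained problems [4]. The new parts are the regularity and discrete multiplier estimates for rough $g_i$ and $\omega$, the consistency estimate in $H^1$, and their combination with the weak SSC.

Section 2 contains the assumptions and the regularity result, and Section 3 describes the discretization. Section 4 treats the state equation. The main theorem is proved in Section 5, and Section 6 shows its sharpness.

## 2. Assumptions and analytic setting

We work in the setting of [11]. The domain $\Omega$ is bounded and convex with $C^2$ boundary. We put $H=L^2(\Omega)$, $V=H^1_0(\Omega)$ and $Q=L^2(I,\mathbb R^m)$. The data satisfy $\alpha>0$, $g_i,\omega\in L^\infty(\Omega)$, $u_d\in L^2(I,H)$, $u_0\in H^2(\Omega)\cap V$, and $q_{min}<q_{max}$ in $\mathbb R^m$.

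The symbols $(\cdot,\cdot)$, $\|\cdot\|$ refer to $H$, and $(\cdot,\cdot)_I$, $\|\cdot\|_I$ to $L^2(I,H)$. We abbreviate $qg=\sum_iq_ig_i$. Constants $c$ do not depend on $k$ or $h$.

Let $A=-\Delta$ with $D(A)=H^2(\Omega)\cap V$, eigenvalues $\lambda_j$ and orthonormal eigenfunctions $\phi_j$. Set $\dot H^b=D(A^{b/2})$. We write $u=\mathcal E(f,v)$ for the solution of $\partial_tu+Au=f$, $u(0)=v$, and $\mathcal Ef=\mathcal E(f,0)$. Then

$$\|\partial_tu\|_I+\|Au\|_I+\|u\|_{C(\bar I,V)}\le c(\|f\|_I+\|v\|_V), \tag{4}$$

and this remains true when a bounded potential is added to $A$. If $f\in H^1(I,H)$ and $v\in D(A)$, then $\partial_tu=e^{-tA}(f(0)-Av)+\mathcal E\partial_tf$. Hence, for fixed $t_0>0$,

$$\|Au\|_{C(\bar I,H)}+\|A\partial_tu\|_{L^2(t_0,T;H)}+\|\partial_t^2u\|_{L^2(t_0,T;H)}\le c(\|f\|_{H^1(I,H)}+\|Av\|). \tag{5}$$

**Assumption 1.** The function $d$ is measurable in $(t,x)$ and $C^2$ in $u$, with $d_u\ge0$. Uniformly in $(t,x)$, the functions $d,d_u,d_{uu}$ are bounded at $u=0$ and locally Lipschitz in $u$.

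Let $Q_{ad}$ be the set of controls satisfying the bounds in (1c). For $q\in Q_{ad}$, equation (1b) has a unique solution $S(q)$, bounded in $L^\infty(I\times\Omega)$ uniformly in $q$ [11, Proposition 2]. Let $j(q)$ be the reduced cost, and put

$$G(q)=(S(q),\omega)\in C(\bar I),\qquad \mathcal L(q,\mu)=j(q)+\langle\mu,G(q)\rangle .$$

Primes on these maps denote derivatives with respect to $q$. The functions $v=S'(q)p$ and $w=S''(q)p^2$ vanish at $t=0$ and solve

$$\partial_tv+Av+d_u(S(q))v=pg,\qquad \partial_tw+Aw+d_u(S(q))w=-d_{uu}(S(q))v^2 .$$

### 2.1. Optimality conditions

Fix a local solution $\bar q$, and put $\bar u=S(\bar q)$, $\bar y=G(\bar q)$ and $Z=\{t\in\bar I:\bar y(t)=0\}$. A *multiplier* is a finite measure $\bar\mu\ge0$, supported in $Z$, such that

$$\mathcal L'(\bar q,\bar\mu)(q-\bar q)\ge0\qquad\forall q\in Q_{ad}. \tag{6}$$

We have $\mathcal L'(\bar q,\bar\mu)p=\int_I\Phi\cdot p\,dt$ with $\Phi_i=\alpha\bar q_i+(\bar z,g_i)$. By Duhamel's formula, the adjoint state $\bar z\in L^2(I,H)$ satisfies

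$$\bar z(t)=\int_{(t,T]}e^{-(\tau-t)A}\omega\,d\bar\mu(\tau)+z_0(t),\qquad z_0(t)=\int_t^Te^{-(\tau-t)A}\big(\bar u-u_d-d_u(\bar u)\bar z\big)\,d\tau. \tag{7}$$

By (4), $z_0\in H^1(I,H)$. With $v,w$ as above for $q=\bar q$,

$$\mathcal L''(\bar q,\bar\mu)p^2=\alpha\|p\|_Q^2+\|v\|_I^2+(\bar u-u_d,w)_I+\langle\bar\mu,(w,\omega)\rangle. \tag{8}$$

The critical cone $C_{\bar q}$ consists of all $p\in Q$ such that

- $p_i\ge0$ where $\bar q_i=q_{min,i}$, $\ p_i\le0$ where $\bar q_i=q_{max,i}$, and $p_i=0$ where $\Phi_i\ne0$;
- $G'(\bar q)p\le0$ on $Z$, and $\langle\bar\mu,G'(\bar q)p\rangle=0$.

**Assumption 2.** There are $q_\gamma\in Q_{ad}$ and $\gamma>0$ with $G(\bar q)+G'(\bar q)(q_\gamma-\bar q)\le-\gamma$ on $\bar I$. There is a multiplier $\bar\mu$ with $\mathcal L''(\bar q,\bar\mu)p^2>0$ for all $p\in C_{\bar q}\setminus\{0\}$.

These are the hypotheses of [11]. They imply that $\bar q$ is a strict local minimizer in $Q$ [11, Theorem 15]. They also give $\bar y(0)\le-\gamma$, so we can fix $t_*\in(0,T/4)$ with $\bar y<0$ on $[0,3t_*]$. We write

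$$\beta_i=(g_i,\omega),\qquad \mu_T=\bar\mu(\{T\}),\qquad \bar\nu(t)=\bar\mu((t,T]).$$

**Assumption 3.** The following hold for a given $s\in[0,1]$.

- **(A)** $d(\cdot,\cdot,\bar u)\in H^1(I,H)$.
- **(B)** There is $\delta_0>0$ such that for each $t\in Z$ there is an index $i$ with $\beta_i\ne0$ and $q_{min,i}+\delta_0\le\bar q_i\le q_{max,i}-\delta_0$ a.e. in $I\cap(t-\delta_0,t+\delta_0)$.
- **(C)** Either $\mu_T=0$, or $s=0$, or there is $b\in(0,s]$ with $\omega\in\dot H^b$ and $g_1,\dots,g_m\in\dot H^{s-b}$.

**Remark 4.** Since $\bar u\in H^1(I,H)$, condition (A) holds if $d$ is independent of $t$, or Lipschitz in $t$ uniformly for $x\in\Omega$ and bounded $u$. Condition (B) holds if $\beta\ne0$ and $\bar q$ stays away from its bounds near $Z$.

Condition (C) holds with $s=1$ in each of the following cases: $\bar y(T)<0$; $\omega\in V$; $\omega\equiv1$ and all $g_i\in V$. If $\omega$ and the $g_i$ are characteristic functions of Lipschitz subdomains, it holds for every $s<1$.

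### 2.2. Regularity of the control and the multiplier

Define $r\in[1,2]$ by $1/r=1-s/2$, so that the conjugate exponent satisfies $2/r'=s$.

**Proposition 5.** *Under Assumptions 1–3, we have $\bar\mu=\mu_0\,dt+\mu_T\delta_T$ with $\mu_0\in L^r(I)$. Moreover, $\bar q\in W^{1,r}(I,\mathbb R^m)$ and $\bar y\in W^{2,r}(t_*,T)$.*

*Proof. Step 1: the kernel.* Let $K_i(t)=(e^{-tA}g_i,\omega)$, so that $K(0)=\beta$. Put $\kappa=|K'|$ on $I$ and $\kappa=0$ elsewhere. Expansion in eigenfunctions gives

$$\|K_i'\|_{L^1(I)}\le\sum_j|(g_i,\phi_j)(\omega,\phi_j)|,\qquad \|K_i'\|_{L^r(I)}\le\sum_j\lambda_j^{s/2}|(g_i,\phi_j)(\omega,\phi_j)|.$$

Thus $\kappa\in L^1$, and $\mu_T\kappa\in L^r$ by (C). Also, $\kappa$ is bounded away from $t=0$. The function $\tilde K$, equal to $K-\beta$ for $t\ge0$ and to zero for $t<0$, is absolutely continuous.

*Step 2: two representations.* Let $P$ be the projection onto $[q_{min},q_{max}]$. By (6) and (7),

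$$\bar q=P\Big(-\frac{\beta\bar\nu+a_1}\alpha\Big),\qquad a_1(t)=\int\tilde K(\tau-t)\,d\bar\mu(\tau)+(z_0(t),g). \tag{9}$$

Here $a_1\in W^{1,1}(I,\mathbb R^m)$. Therefore $\bar q$ has bounded variation, and we use the right continuous representative given by (9).

Let $u^0=\mathcal E(-d(\bar u),u_0)$. Differentiating $\bar y=K*\bar q+(u^0,\omega)$ gives

$$\bar y'=\beta\cdot\bar q+a_2,\qquad a_2(t)=\tilde K(t)\cdot\bar q(0)+\int_I\tilde K(t-\tau)\cdot d\bar q(\tau)+(\partial_tu^0(t),\omega). \tag{10}$$

By (A) and (5), $a_2\in W^{1,1}(t_*,T)$. For some $\psi\in L^2(I)$ we have, a.e. in $I$ and in $(t_*,T)$ respectively,

$$|a_1'(t)|\le\int\kappa(\tau-t)\,d\bar\mu(\tau)+\psi(t),\qquad |a_2'(t)|\le\int_I\kappa(t-\tau)\,|d\bar q|(\tau)+\psi(t). \tag{11}$$

*Step 3: absolute continuity.* We may assume $\delta_0\le t_*$. Let $J\subset I$ be one of the intervals in (B), with index $i$.

For every $l$, the quantity $\beta_l\bar q_l$ in (9) is a nonincreasing function of $\bar\nu$ and a Lipschitz function of $a_1$. For $l=i$ the projection is inactive on $J$. Hence, for $\tau_1<\tau_2$ in $J$,

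$$\beta\cdot(\bar q(\tau_2)-\bar q(\tau_1))\ge\frac{\beta_i^2}\alpha\,\bar\mu((\tau_1,\tau_2])-c\int_{\tau_1}^{\tau_2}|a_1'|\,dt .$$

Insert (10) and take a limit from the left at the lower endpoint. For $\tau_1\le\tau_2$ in $J$ this gives

$$\frac{\beta_i^2}\alpha\,\bar\mu([\tau_1,\tau_2])\le\bar y'(\tau_2+)-\bar y'(\tau_1-)+c\int_{\tau_1}^{\tau_2}(|a_1'|+|a_2'|)\,dt .$$

If $\tau_1,\tau_2\in Z$, both points maximize $\bar y$, so $\bar y'(\tau_2+)\le0\le\bar y'(\tau_1-)$. Any compact interval in $J$ can be shrunk to the convex hull of its intersection with $Z$ without changing its $\bar\mu$-measure. Covering $Z\cap I$ by finitely many intervals $J$, we find that $\bar\mu$ has a density on $[0,T)$ with

$$0\le\mu_0\le c\,\mathbf 1_Z\,(|a_1'|+|a_2'|).$$

By (9), $\bar q\in W^{1,1}$ and $|\bar q'|\le c(\mu_0+|a_1'|)$.

*Step 4: integrability.* By (11), the function $\zeta=\mu_0+|\bar q'|\in L^1(I)$ satisfies

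$$\zeta(t)\le c\int_I\kappa(|t-\tau|)\zeta(\tau)\,d\tau+c\mu_T\kappa(T-t)+c\psi(t).$$

Split the integral at $|t-\tau|=\delta$. The outer part is a bounded function of $t$. For small $\delta$, the inner part defines a positive operator $\mathcal K$ with norm at most $1/2$ in both $L^1(I)$ and $L^r(I)$.

Thus $\zeta\le\mathcal K\zeta+\tilde\psi$ with $\tilde\psi\in L^r(I)$. Iterating and using $\mathcal K^n\zeta\to0$ in $L^1(I)$, we obtain $\zeta\le\sum_{n\ge0}\mathcal K^n\tilde\psi\in L^r(I)$. The claim for $\bar y$ now follows from (10) and (11). ∎

## 3. Discretization

### 3.1. Time and space discretization

We use the meshes of [11]. The intervals $I_n=(t_{n-1},t_n]$, $n=1,\dots,N$, have lengths $k_n$, and $k=\max k_n$. The ratios $k_n/k_{n+1}$ are bounded above and below, and $\min k_n$ is bounded below by a constant times a fixed power of $k$.

The space $V_h\subset V$ consists of piecewise linear functions on a quasi-uniform, shape regular mesh with boundary vertices on $\partial\Omega$, extended by zero. As in [11], the $L^2$ projection $P_h$ onto $V_h$ is assumed to be stable in $V$.

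Let $R_h$ be the Ritz projection and $A_h$ the discrete counterpart of $A$, so that $A_hR_h=P_hA$. The standard estimates [14] and interpolation give

$$\begin{gathered}\|v-R_hv\|\le ch^2\|Av\|,\qquad \|v-P_hv\|\le ch^b\|v\|_{\dot H^b}\quad(0\le b\le2),\\ \|A_h^{b/2}P_hv\|\le c\|v\|_{\dot H^b}\quad(0\le b\le1).\end{gathered} \tag{12}$$

We abbreviate

$$\sigma=(k,h),\qquad \varepsilon=k+h^2,\qquad \varepsilon_s=\varepsilon^{(1+s)/2},$$

and assume $\varepsilon\le1$ and $k\le t_*/4$. The operator $\Pi_k$ takes averages over each $I_n$, and $\mathcal I_k$ is piecewise linear interpolation at the nodes $t_n$.

A sequence $\varphi_0,\dots,\varphi_N\in V_h$ is identified with the function equal to $\varphi_n$ on $I_n$. We put

$$D\varphi|_{I_n}=\frac{\varphi_n-\varphi_{n-1}}{k_n},\qquad \|\varphi\|_\sigma=\|D\varphi\|_I+\|A_h\varphi\|_I+\max_{n\ge0}\|\nabla\varphi_n\|.$$

Let $Y\varphi$ be the continuous piecewise linear function of time with nodal values $(\varphi_n,\omega)$. Then

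$$\|Y\varphi\|_{H^1(I)}\le c\|\varphi\|_\sigma,\qquad \|Y\varphi-(\varphi,\omega)\|_{L^2(I)}\le ck\|\varphi\|_\sigma. \tag{13}$$

**Lemma 6.** *Let $0\le a\le C$ on $I\times\Omega$, and suppose*

$$D\varphi+A_h\varphi+P_h\Pi_k(a\varphi)=P_h\Pi_kf. \tag{14}$$

*Then $\max_n\|\varphi_n\|\le\|\varphi_0\|+\|f\|_{L^1(I,H)}$ and $\|\varphi\|_\sigma\le c(\|\nabla\varphi_0\|+\|f\|_I)$.*

*Proof.* Testing with $\varphi_n$ gives $\|\varphi_n\|\le\|\varphi_{n-1}\|+\int_{I_n}\|f\|\,dt$. For the second estimate, move $a\varphi$ to the right-hand side and test with $A_h\varphi_n$. The equation then bounds $D\varphi$. ∎

We write $\mathcal E_\sigma(f,v)$ for the solution of (14) with $a=0$ and $\varphi_0=P_hv$, and $\mathcal E_\sigma f=\mathcal E_\sigma(f,0)$.

### 3.2. The discrete problem

The dG(0)cG(1) state $u_\sigma=S_\sigma(q)$ is defined by

$$Du_\sigma+A_hu_\sigma+P_h\Pi_kd(u_\sigma)=P_h\Pi_k(qg),\qquad u_{\sigma,0}=P_hu_0 .$$

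It is bounded in $L^\infty(I\times\Omega)$, uniformly in $\sigma$ and $q\in Q_{ad}$ ([13, Theorem 4.1], [11, Proposition 19]).

The map $S_\sigma$ depends on $q$ only through $\Pi_kq$ and is of class $C^2$. Its derivatives solve (14) with $a=d_u(u_\sigma)$ and zero initial value. The right-hand side is $pg$ for $S_\sigma'(q)p$, and it is $-d_{uu}(u_\sigma)\,S_\sigma'(q)p\;S_\sigma'(q)\tilde p$ for $S_\sigma''(q)(p,\tilde p)$. Lemma 6 and the embedding $V\hookrightarrow L^4(\Omega)$ therefore give, uniformly for $q\in Q_{ad}$,

$$\|S_\sigma(q)\|_\sigma\le c,\qquad\|S_\sigma'(q)p\|_\sigma\le c\|p\|_Q,\qquad\|S_\sigma''(q)(p,\tilde p)\|_\sigma\le c\|p\|_Q\|\tilde p\|_Q. \tag{15}$$

Let $j_\sigma$ be the cost evaluated at $(q,S_\sigma(q))$. Put $G_\sigma=YS_\sigma$ and $\mathcal L_\sigma(q,\mu)=j_\sigma(q)+\langle\mu,G_\sigma(q)\rangle$. For small $h$ we have $G_\sigma(q)(0)=(P_hu_0,\omega)<0$. The discrete problem of [11] is then

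$$\min j_\sigma(q)\quad\text{subject to}\quad q\in Q_{ad},\quad G_\sigma(q)\le0\text{ on }\bar I. \tag{$\mathbb P_\sigma$}$$

A *discrete KKT pair* consists of a feasible control $q_\sigma$ and a measure $\mu_\sigma\ge0$, supported in $\{t_1,\dots,t_N\}$, such that

$$\langle\mu_\sigma,G_\sigma(q_\sigma)\rangle=0,\qquad\mathcal L_\sigma'(q_\sigma,\mu_\sigma)(q-q_\sigma)\ge0\quad\forall q\in Q_{ad}. \tag{16}$$

We put $\nu_\sigma(t)=\mu_\sigma((t,T])$.

## 4. The state equation

### 4.1. Error estimates in $L^2$ and at the final time

The first lemma is classical; compare [14, 13]. We include the proof because its error equation is needed afterwards.

**Lemma 7.** *Let $u=\mathcal E(f,v)$, $\tilde u=\mathcal E_\sigma(f,v)$ and $M=\|f\|_I+\|v\|_V$. Then*

$$\|u-\tilde u\|_I\le c\varepsilon M,\qquad\max_n\|u(t_n)-\tilde u_n\|\le c\varepsilon^{1/2}M .$$

*Under Assumption 1, for $q\in Q_{ad}$,*

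$$\|S_\sigma(q)-\mathcal E_\sigma(qg-d(S(q)),u_0)\|_\sigma+\|S_\sigma(q)-S(q)\|_I\le c\varepsilon. \tag{17}$$

*Proof.* Put $\theta_n=\tilde u_n-P_hu(t_n)$. Averaging the equation for $u$ over $I_n$ gives

$$D\theta+A_h\theta=A_h\varrho,\qquad\theta_0=0,\qquad\varrho_n=P_h\big[(R_h-1)\Pi_ku+\Pi_ku-u(t_n)\big]\big|_{I_n}.$$

For $2\le\pi<\infty$, (12) implies

$$\|\varrho\|_{L^\pi(I,H)}\le c\varepsilon\big(\|Au\|_{L^\pi(I,H)}+\|\partial_tu\|_{L^\pi(I,H)}\big). \tag{18}$$

Testing with $A_h^{-1}\theta_n$ and using (4), we obtain

$$\max_n\|A_h^{-1/2}\theta_n\|+\|\theta\|_I\le c\varepsilon M. \tag{19}$$

Lemma 6, (4) and (12) also give $\|A_h^{1/2}\theta_n\|\le cM$. Hence $\|\theta_n\|\le c\varepsilon^{1/2}M$. The first two claims follow from (12).

For (17), take $u=S(q)$ and $f=qg-d(u)$. Write $d(u)-d(S_\sigma(q))=a\,(u-S_\sigma(q))$ with $0\le a\le c$. Then $S_\sigma(q)-\tilde u$ solves (14) with right-hand side $a(u-\tilde u)$ and zero initial value, so Lemma 6 applies. ∎

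**Lemma 8.** *Let $e_T(f)=(\mathcal Ef)(T)-(\mathcal E_\sigma f)_N$.*

*(i) For $0\le b\le s\le1$ and scalar $p\in L^2(I)$,*
$$|(e_T(pv),w)|\le c\varepsilon_s\|p\|_{L^2(I)}\|v\|_{\dot H^{s-b}}\|w\|_{\dot H^b}.$$

*(ii) For $0<b\le1$,*
$$|(e_T(f),w)|\le c\varepsilon\|f\|_{L^\infty(I,H)}\|w\|_{\dot H^b}.$$

*Proof.* With $u=\mathcal Ef$ and $\theta$ as above,

$$(e_T(f),w)=\big((1-P_h)u(T),(1-P_h)w\big)-(\theta_N,P_hw). \tag{20}$$

Put $E_n=\prod_{l=n}^N(1+k_lA_h)^{-1}$.

(i) Define $Lv=e_T(pv)$. Explicitly,

$$L=\int_Ip(t)e^{-(T-t)A}\,dt-\sum_n\Big(\int_{I_n}p\,dt\Big)E_nP_h ,$$

so $L$ is self-adjoint in $H$. Lemma 7 gives $\|L\|\le c\varepsilon^{1/2}\|p\|_{L^2(I)}$. By (20), (19) and (12), $\|A^{-1/2}L\|\le c\varepsilon\|p\|_{L^2(I)}$.

Interpolation bounds $A^{-s/2}L$ by $c\varepsilon_s\|p\|_{L^2(I)}$, and its adjoint $LA^{-s/2}$ has the same norm. Interpolating between these two operators gives the same bound for $A^{-b/2}LA^{-(s-b)/2}$.

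(ii) We have $\theta_N=\sum_nk_nA_hE_n\varrho_n$. Since $\prod_{l\ge n}(1+k_l\lambda)\ge1+\lambda(T-t_{n-1})$ for $\lambda\ge0$,

$$\|A_h^{1-b/2}E_n\|\le(T-t_{n-1})^{b/2-1}.$$

By Hölder's inequality,

$$\|A_h^{-b/2}\theta_N\|\le\int_I(T-t)^{b/2-1}\|\varrho(t)\|\,dt\le c\|\varrho\|_{L^{4/b}(I,H)}.$$

Maximal regularity [7] states that $\|Au\|_{L^\pi(I,H)}+\|\partial_tu\|_{L^\pi(I,H)}\le c\|f\|_{L^\pi(I,H)}$ for $1<\pi<\infty$. With (18), it follows that $\|A_h^{-b/2}\theta_N\|\le c\varepsilon\|f\|_{L^\infty(I,H)}$.

Finally, Duhamel's formula gives $\|u(T)\|_{\dot H^{2-b}}\le c\|f\|_{L^\infty(I,H)}$. Insert both bounds into (20) and use (12). ∎

### 4.2. Error estimate for the mean value in $H^1$

**Lemma 9.** *Let $f\in W^{1,r}(I,H)$, $v\in D(A)$, $u=\mathcal E(f,v)$ and $\tilde u=\mathcal E_\sigma(f,v)$. Then*

$$\|Y\tilde u-\mathcal I_k(u,\omega)\|_{H^1(t_*,T)}\le c\varepsilon_sM,\qquad M=\|f\|_{W^{1,r}(I,H)}+\|Av\|.$$

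*Proof.* First let $s=1$, so that $r=2$. Put $\eta_n=\tilde u_n-R_hu(t_n)$. Lemma 7, (5) and (12) give $\|\eta\|_I\le c\varepsilon M$. On each $I_n$ with $t_{n-1}\ge t_*/4$,

$$D\eta+A_h\eta=P_h\big[(1-R_h)\Pi_k\partial_tu+A(\Pi_ku-u(t_n))\big]=:\varsigma_n .$$

By (5) and (12), the sum of $k_n\|\varsigma_n\|^2$ over these intervals is at most $c\varepsilon^2M^2$.

Choose a Lipschitz function $\chi$ with $\chi=0$ on $[0,t_*/2]$ and $\chi=1$ on $[3t_*/4,T]$. The sequence $\hat\eta_n=\chi(t_n)\eta_n$ starts from zero and satisfies

$$D\hat\eta+A_h\hat\eta=\chi(t_n)\varsigma_n+\frac{\chi(t_n)-\chi(t_{n-1})}{k_n}\,\eta_{n-1}\quad\text{on }I_n .$$

The right-hand side vanishes unless $t_{n-1}\ge t_*/4$. Since $k_n\le ck_{n-1}$, its norm in $L^2(I,H)$ is at most $c\varepsilon M$. Lemma 6 yields $\|\hat\eta\|_\sigma\le c\varepsilon M$. On $(t_*,T)$ we have

$$Y\tilde u-\mathcal I_k(u,\omega)=Y\hat\eta+\mathcal I_k((R_h-1)u,\omega).$$

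The claim for $s=1$ now follows from (13), (12) and (5).

For general $s$, extend $f$ constantly beyond $T$ and put $f_1(t)=\varepsilon^{-1}\int_t^{t+\varepsilon}f\,d\tau$. Young's convolution inequality gives

$$\|f_1\|_{H^1(I,H)}\le c\varepsilon^{(s-1)/2}M,\qquad\|f-f_1\|_I\le c\varepsilon_sM .$$

Apply the case $s=1$ to the data $(f_1,v)$. For the data $(f-f_1,0)$, bound the continuous and discrete terms separately by (4), Lemma 6 and (13). ∎

### 4.3. Passage to the limit

**Lemma 10.** *Let Assumption 1 hold, and consider a sequence of meshes with $\varepsilon\to0$. Suppose $q_\sigma\in Q_{ad}$, $q_\sigma\rightharpoonup q$ and $p_\sigma\rightharpoonup p$ in $Q$. Then*

$$S_\sigma(q_\sigma)\to S(q),\qquad S_\sigma'(q_\sigma)p_\sigma\to S'(q)p,\qquad S_\sigma''(q_\sigma)p_\sigma^2\to S''(q)p^2$$

*in $L^2(I,H)$. The corresponding three limits for $G_\sigma$ hold in $C(\bar I)$. In particular, if $q=\bar q$,*

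$$\mathcal L_\sigma''(q_\sigma,\bar\mu)p_\sigma^2-\alpha\|p_\sigma\|_Q^2\to\mathcal L''(\bar q,\bar\mu)p^2-\alpha\|p\|_Q^2. \tag{21}$$

*Proof.* Suppose $F_\sigma\rightharpoonup F$ in $L^2(I,H)$ and $v\in V$. By Lemma 7 and the compactness of $\mathcal E$, we have $\mathcal E_\sigma(F_\sigma,v)\to\mathcal E(F,v)$ in $L^2(I,H)$. By (13), the functions $Y\mathcal E_\sigma(F_\sigma,v)$ are bounded in $H^1(I)$ and converge in $L^2(I)$. They therefore converge uniformly to $(\mathcal E(F,v),\omega)$.

Denote the three discrete functions in the statement by $u_\sigma,v_\sigma,w_\sigma$. Apply this observation successively to weakly convergent subsequences of

$$q_\sigma g-d(u_\sigma),\qquad p_\sigma g-d_u(u_\sigma)v_\sigma,\qquad-d_{uu}(u_\sigma)v_\sigma^2-d_u(u_\sigma)w_\sigma .$$

These are bounded in $L^2(I,H)$ by (15). The strong convergence obtained in each step, together with the uniform bound on $u_\sigma$, identifies the limits of the nonlinear terms in $L^1(I\times\Omega)$. The limit equations have unique solutions, so the whole sequences converge. Finally, (21) follows from (8) and its discrete analogue. ∎

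## 5. Convergence analysis

We first show that discrete solutions exist near $\bar q$. This is the usual localization argument, as in [11].

**Lemma 11.** *Let Assumptions 1 and 2 hold. For small $\varepsilon$ there are local solutions of $(\mathbb P_\sigma)$ that converge to $\bar q$ in $Q$ as $\varepsilon\to0$. If $\varepsilon$ and $\|q_\sigma-\bar q\|_Q$ are small enough, then every local solution $q_\sigma$ belongs to a discrete KKT pair, and every discrete KKT pair satisfies $\mu_\sigma(\bar I)\le c$.*

*Proof.* Let $B$ be a closed ball about $\bar q$ in which $\bar q$ is the only minimizer of (1). For small $\lambda>0$, the control $q_\lambda=\bar q+\lambda(q_\gamma-\bar q)$ lies in $B$ and satisfies $G(q_\lambda)\le-\lambda\gamma+c\lambda^2<0$. By Lemma 10, it is feasible for $(\mathbb P_\sigma)$ when $\varepsilon$ is small.

Hence $(\mathbb P_\sigma)$ restricted to $B$ has a minimizer $q_\sigma$. Letting first $\varepsilon\to0$ and then $\lambda\to0$ gives $\limsup j_\sigma(q_\sigma)\le j(\bar q)$. By Lemma 10, every weak limit of $q_\sigma$ is feasible and has cost at most $j(\bar q)$, so it equals $\bar q$. The costs then converge, and therefore so do the norms $\|q_\sigma\|_Q$. Thus $q_\sigma\to\bar q$ strongly, and the restriction to $B$ is eventually inactive.

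Lemma 10 also shows that

$$G_\sigma(q)+G_\sigma'(q)(q_\gamma-q)\le-\gamma/2$$

for all $q\in Q_{ad}$ close to $\bar q$ and all small $\varepsilon$. This constraint qualification yields (16) at local solutions. Inserting $q=q_\gamma$ in (16) gives $\frac\gamma2\mu_\sigma(\bar I)\le j_\sigma'(q_\sigma)(q_\gamma-q_\sigma)\le c$. ∎

Next, we measure how well the continuous solution satisfies the discrete optimality system.

**Proposition 12.** *Under Assumptions 1–3,*

$$\|G_\sigma(\bar q)-\mathcal I_k\bar y\|_{H^1(t_*,T)}\le c\varepsilon_s, \tag{22}$$

$$|\mathcal L_\sigma'(\bar q,\bar\mu)p-\mathcal L'(\bar q,\bar\mu)p|\le c\varepsilon_s\|p\|_Q\quad\forall p\in Q, \tag{23}$$

$$|\mathcal I_k\bar y|\le c\varepsilon_s\ \text{ on }Z,\qquad|\langle\bar\mu,\mathcal I_k\bar y\rangle|\le c\varepsilon_s^2. \tag{24}$$

*Proof.* By (A) and Proposition 5, $\bar qg-d(\bar u)\in W^{1,r}(I,H)$. So (22) follows from Lemma 9, (17) and (13).

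On every $I_n$ that meets $Z$, we have $|\bar y-\mathcal I_k\bar y|\le k\|\bar y''\|_{L^1(I_n)}$. This gives the first part of (24). Since $T$ is a node, the atom at $T$ does not contribute to the second part. Summing over the intervals that meet $Z$, and using $r\le2$,

$$|\langle\bar\mu,\mathcal I_k\bar y\rangle|\le k^{1+2/r'}\sum_n\|\mu_0\|_{L^r(I_n)}\|\bar y''\|_{L^r(I_n)}\le ck^{1+s}.$$

For (23), let $\|p\|_Q=1$ and put

$$u_\sigma=S_\sigma(\bar q),\quad v=S'(\bar q)p,\quad v_\sigma=S_\sigma'(\bar q)p,\quad f=pg-d_u(\bar u)v,\quad\tilde v=\mathcal E_\sigma f .$$

Then $v=\mathcal Ef$, and Lemma 7 gives $\|v-\tilde v\|_I\le c\varepsilon$. The difference $v_\sigma-\tilde v$ solves (14) with $a=d_u(u_\sigma)$ and right-hand side

$$(d_u(\bar u)-d_u(u_\sigma))v+d_u(u_\sigma)(v-\tilde v).$$

By (17) and the bound $\|v\|_{L^2(I,L^\infty(\Omega))}\le c\|Av\|_I\le c$, this function has norm at most $c\varepsilon$ in $L^1(I,H)$. Lemma 6 gives $\max_n\|v_{\sigma,n}-\tilde v_n\|\le c\varepsilon$. Consequently,

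$$\mathcal L_\sigma'(\bar q,\bar\mu)p-\mathcal L'(\bar q,\bar\mu)p=\int_I\mu_0e\,dt+\mu_Te(T)+O(\varepsilon),\qquad e=Y\tilde v-(v,\omega).$$

By (13), $\|e\|_{L^2(I)}\le c\varepsilon$ and $\|e\|_{H^1(I)}\le c$. Hence $\|e\|_{L^\infty(I)}\le c\varepsilon^{1/2}$, and

$$\|e\|_{L^{r'}(I)}\le\|e\|_{L^2(I)}^s\|e\|_{L^\infty(I)}^{1-s}\le c\varepsilon_s .$$

This bounds the integral. It also bounds $\mu_Te(T)$ if $s=0$ or $\mu_T=0$. In the remaining case of (C), write

$$e(T)=-\sum_i(e_T(p_ig_i),\omega)+(e_T(d_u(\bar u)v),\omega),$$

and apply parts (i) and (ii) of Lemma 8, respectively. ∎

The following estimate is the key to removing the square root in (2).

**Proposition 13.** *Let Assumptions 1–3 hold. Let $(q_\sigma,\mu_\sigma)$ be a discrete KKT pair, and put $\rho=\|q_\sigma-\bar q\|_Q$. If $\rho$ and $\varepsilon$ are below fixed thresholds, then*

$$\|\nu_\sigma-\Pi_k\bar\nu\|_{L^2(I)}\le c(\rho+\varepsilon_s). \tag{25}$$

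*Moreover, every $y\in C(\bar I)$ that is linear on each $I_n$ satisfies*

$$|\langle\mu_\sigma-\bar\mu,y\rangle|\le c(\rho+\varepsilon_s)\|y\|_{H^1(t_*,T)}. \tag{26}$$

*Proof.* The function $\xi=\nu_\sigma-\Pi_k\bar\nu$ is a.e. constant on each $I_n$. For piecewise linear $y$ with $y(0)=0$, Fubini's theorem gives

$$\langle\mu_\sigma-\bar\mu,y\rangle=\int_I\xi y'\,dt. \tag{27}$$

Let $\ell<\min\{t_*,\delta_0/5\}$ be a length, to be fixed below independently of $\sigma$. By Lemma 10, $G_\sigma(q_\sigma)$ is uniformly close to $\bar y$ when $\rho$ and $\varepsilon$ are small. We may thus assume that both measures are supported in $\{t:\operatorname{dist}(t,Z)<\ell\}$, and that $k\le\ell/2$.

Choose mesh nodes $0=\tau_0<\dots<\tau_L=T$ such that each $J_l=(\tau_{l-1},\tau_l)$ has length between $\ell$ and $3\ell$. We claim that

$$\|\xi\|_{L^2(J_l)}\le c\big(\rho+\varepsilon_s+\|\xi\|_{L^2(\tau_l,T)}\big). \tag{28}$$

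Since $L\le T/\ell$, backward induction on $l$ then proves (25).

*Case 1: $\operatorname{dist}(J_l,Z)>2\ell$.* Neither measure charges $[\tau_{l-1},\tau_l+\ell]\cap\bar I$. If $l=L$, then $\xi=0$ on $J_l$. Otherwise $\xi$ is constant on $(\tau_{l-1},\tau_l+\ell/2)$. In both situations (28) holds.

*Case 2: $\operatorname{dist}(J_l,Z)\le2\ell$.* By (B), there is an index $i$ with $\beta_i\ne0$ such that $\bar q_i$ has distance at least $\delta_0$ from its bounds on $J_l$. Define $p\in Q$ by $p_i=\xi\mathbf 1_{J_l}$, with all other components zero. Let $v=S_\sigma'(q_\sigma)p$.

By (6), $\mathcal L'(\bar q,\bar\mu)p=0$. Thus (23) and (15) give

$$|\mathcal L_\sigma'(q_\sigma,\bar\mu)p|\le c(\rho+\varepsilon_s)\|p\|_Q .$$

The first estimate of Lemma 6 and the bound $\mu_\sigma(\bar I)\le c$ show that $\mathcal L_\sigma'(q_\sigma,\mu_\sigma)$ is bounded on $L^1(I,\mathbb R^m)$. It is therefore represented by a function $\Phi_\sigma$ with $\|\Phi_\sigma\|_{L^\infty}\le c$.

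By (16), $\Phi_{\sigma,i}$ vanishes wherever $q_{\sigma,i}$ lies strictly between its bounds. The remaining part of $J_l$ has measure at most $\rho^2/\delta_0^2$. Hence

$$|\mathcal L_\sigma'(q_\sigma,\mu_\sigma)p|\le c\rho\|p\|_Q .$$

Subtracting the two Lagrangian derivatives and using (27), we find

$$\Big|\int_I\xi\,(Dv,\omega)\,dt\Big|\le c(\rho+\varepsilon_s)\|p\|_Q. \tag{29}$$

We now identify the leading part of $(Dv,\omega)$. For any $\tilde\omega\in D(A)$, the linearized equation gives on $J_l$

$$(Dv,\omega)=(P_hg_i,\omega)\,\xi-(A_hv,\omega-R_h\tilde\omega)-(v,A\tilde\omega)-\big(\Pi_k(d_u(S_\sigma(q_\sigma))v),P_h\omega\big).$$

By (15), $\|A_hv\|_I\le c\|p\|_Q$ and $\|v\|_{L^2(J_l,H)}\le c\sqrt\ell\,\|p\|_Q$. So, with $c$ independent of $\ell$ and $\tilde\omega$,

$$\|(Dv,\omega)-\beta_i\xi\|_{L^2(J_l)}\le c\Big(\|g_i-P_hg_i\|+\|\omega-R_h\tilde\omega\|+\sqrt\ell\,(1+\|A\tilde\omega\|)\Big)\|p\|_Q .$$

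Choose first $\tilde\omega$ close to $\omega$ in $H$, then $\ell$ small, and then the threshold for $h$ small. This makes the right-hand side at most $\frac12|\beta_i|\,\|p\|_Q$, simultaneously for all $i$ with $\beta_i\ne0$.

The function $v$ vanishes before $\tau_{l-1}$. Also $\|Dv\|_I\le c\|p\|_Q$ and $\|p\|_Q=\|\xi\|_{L^2(J_l)}$. Therefore (29) implies

$$\tfrac12|\beta_i|\,\|\xi\|_{L^2(J_l)}^2\le c\big(\rho+\varepsilon_s+\|\xi\|_{L^2(\tau_l,T)}\big)\|\xi\|_{L^2(J_l)},$$

which is (28).

To prove (26), note that both measures vanish on $[0,2t_*]$. Pick a node $t_n\in[t_*,2t_*]$, and replace $y$ on $[0,t_n]$ by $t\mapsto y(t_n)t/t_n$. This does not change the pairing, and (27) and (25) apply. ∎

We can now prove the main result.

**Theorem 14.** *Let Assumptions 1 and 2 hold, and let Assumption 3 hold for some $s\in[0,1]$. Then there are $\rho_0,\varepsilon^*,c>0$ with the following properties. Whenever $k+h^2\le\varepsilon^*$, problem $(\mathbb P_\sigma)$ has a local solution within distance $\rho_0$ of $\bar q$ in $Q$, and every such local solution belongs to a discrete KKT pair. Every discrete KKT pair with $\|q_\sigma-\bar q\|_Q\le\rho_0$ satisfies*

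$$\|\bar q-q_\sigma\|_{L^2(I,\mathbb R^m)}+\|\bar u-S_\sigma(q_\sigma)\|_I+\|\bar\nu-\nu_\sigma\|_{L^2(I)}\le c\,(k+h^2)^{(1+s)/2}. \tag{30}$$

*In particular, under Assumptions 1, 2, (A) and (B), the error is $O(k+h^2)$ if $\bar\mu(\{T\})=0$ or $\omega\in H^1_0(\Omega)$.*

*Proof.* The existence statements are contained in Lemma 11. Suppose that no choice of constants gives the control estimate in (30). Then there is a sequence of meshes and discrete KKT pairs such that, with $\rho=\|q_\sigma-\bar q\|_Q$,

$$\rho\to0,\qquad\varepsilon_s/\rho\to0 .$$

Put $e=q_\sigma-\bar q$, $p_\sigma=e/\rho$ and $y_\sigma=G_\sigma(q_\sigma)$. Passing to a subsequence, we may assume $p_\sigma\rightharpoonup p$ in $Q$.

*Step 1: the basic inequality.* Taylor's formula, (15), (13) and (22) give

$$G_\sigma'(q_\sigma)e=y_\sigma-\mathcal I_k\bar y+R,\qquad\|R\|_{H^1(t_*,T)}\le c(\varepsilon_s+\rho^2), \tag{31}$$

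where $R$ is piecewise linear. By (16) and the mean value theorem, there is $\hat q_\sigma$ on the segment from $\bar q$ to $q_\sigma$ such that

$$0\ge\mathcal L_\sigma'(q_\sigma,\mu_\sigma)e=\mathcal L_\sigma'(\bar q,\bar\mu)e+\mathcal L_\sigma''(\hat q_\sigma,\bar\mu)e^2+\langle\mu_\sigma-\bar\mu,G_\sigma'(q_\sigma)e\rangle .$$

We have $\langle\mu_\sigma,y_\sigma\rangle=0$ and $\mathcal I_k\bar y\le0$. With (24), this yields

$$\langle\mu_\sigma-\bar\mu,y_\sigma-\mathcal I_k\bar y\rangle\ge-\langle\bar\mu,y_\sigma\rangle-c\varepsilon_s^2 .$$

Apply (26) to $R$, and (23) to $\mathcal L_\sigma'(\bar q,\bar\mu)e$. We arrive at

$$\mathcal L'(\bar q,\bar\mu)e-\langle\bar\mu,y_\sigma\rangle+\mathcal L_\sigma''(\hat q_\sigma,\bar\mu)e^2\le c(\rho+\varepsilon_s)(\varepsilon_s+\rho^2)=o(\rho^2). \tag{32}$$

*Step 2: the limit direction is critical.* The terms $\mathcal L'(\bar q,\bar\mu)e$ and $-\langle\bar\mu,y_\sigma\rangle$ are nonnegative, and the third term in (32) is $O(\rho^2)$. So both are $O(\rho^2)$. Dividing by $\rho$, we obtain

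$$\int_I\Phi\cdot p\,dt=0,\qquad\langle\bar\mu,y_\sigma/\rho\rangle\to0 .$$

The sign conditions at the control bounds hold for $p_\sigma$ and pass to the weak limit. By (6), they imply $\Phi_ip_i\ge0$ a.e. Hence $p_i=0$ wherever $\Phi_i\ne0$.

By (31), (24) and Lemma 10, $y_\sigma/\rho\to G'(\bar q)p$ uniformly on $Z$. Since $y_\sigma\le0$, it follows that $G'(\bar q)p\le0$ on $Z$. It also follows that $\langle\bar\mu,G'(\bar q)p\rangle=0$. Thus $p\in C_{\bar q}$.

*Step 3: contradiction.* Drop the two nonnegative terms in (32) and divide by $\rho^2$. Since $\|p_\sigma\|_Q=1$, (21) gives

$$\mathcal L''(\bar q,\bar\mu)p^2+\alpha(1-\|p\|_Q^2)\le0 .$$

As $\|p\|_Q\le1$, Assumption 2 forces $p=0$. But then $\alpha\le0$, a contradiction. This proves the control estimate.

The state estimate follows from (15) and (17). The multiplier estimate follows from (25) and

$$\|\bar\nu-\Pi_k\bar\nu\|_{L^2(I)}^2\le\sum_nk_n\|\mu_0\|_{L^1(I_n)}^2\le ck^{1+s}. \qquad ∎$$

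## 6. Sharpness

In all examples the time steps are uniform, the elements are triangles, $m=\alpha=1$, and $d$ does not depend on $u$. Both problems are then strictly convex, the SSC holds, and the first order conditions are sufficient. Let $q_\sigma$ be the discrete solution. It is piecewise constant, because $S_\sigma$ depends only on $\Pi_kq$ and replacing $q$ by $\Pi_kq$ reduces the norm. Therefore

$$\|\bar q-q_\sigma\|_Q\ge\|\bar q-\Pi_k\bar q\|_Q. \tag{33}$$

Each example has $K>0$, $\bar y(0)<0$, and $\bar q>q_{min}$ near $t=0$. So $q_\gamma=q_{min}$ is a Slater point, and Assumptions 1 and 2 hold. Except in Example 18, the control bounds are chosen so large that (B) holds.

We take $\phi_1>0$. Suppose $g=\phi_1$, $(\omega,\phi_1)=1$ and $\bar q(T)=\mu_T=0$. Then $\Phi=0$ is equivalent to

$$\bar q'-\lambda_1\bar q=(\bar u-u_d,\phi_1)+\bar\mu. \tag{34}$$

Whenever $\bar q'-\bar\mu\in L^2(I)$, we use (34) to define $u_d$ as a time-dependent multiple of $\phi_1$.

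**Example 15 (the order $k+h^2$ is attained).** Let $T=2$, $g=\omega=\phi_1$, $d=0$, $u_0=-\phi_1$, and

$$\bar y=-(1-t)_+^2,\qquad\bar u=\bar y\phi_1,\qquad\bar q=\bar y'+\lambda_1\bar y,\qquad\bar\mu=\mathbf 1_{(1,2)}\,dt .$$

Assumption 3 holds with $s=1$. Since $|\bar q'|\ge1$ on an interval, (33) gives $\|\bar q-q_\sigma\|_Q\ge ck$.

Put $\delta_h=(\phi_1,\phi_1-R_h\phi_1)=\lambda_1^{-1}\|\nabla(\phi_1-R_h\phi_1)\|^2$. The gradient of $R_h\phi_1$ is constant on each triangle, whereas $\Delta\phi_1<0$ in $\Omega$. On a quasi-uniform, shape regular mesh this implies $\delta_h\ge ch^2$.

Let $u_\sigma=S_\sigma(\bar q)$ and $x_n=(u_{\sigma,n},R_h\phi_1)-(1-\delta_h)\bar y(t_n)$. Then $x_0=0$. Lemma 7 and (12) give

$$G_\sigma(\bar q)(t_n)=x_n+\bar y(t_n)+o(h^2),$$

uniformly in $n$. Testing the discrete equation with $R_h\phi_1$ now yields

$$Dx+\lambda_1x=-\lambda_1\delta_h\bar y(t_n)+O(k)+o(h^2)\quad\text{on }I_n .$$

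Since $\bar y\le0$, $\bar y\not\equiv0$ and $\bar y(T)=0$, we obtain $G_\sigma(\bar q)(T)\ge ch^2-c'k$ for small $\varepsilon$. On the other hand, $G_\sigma(q_\sigma)(T)\le0$, and $G_\sigma$ is uniformly Lipschitz. Combining this with the bound $ck$, we conclude that

$$\|\bar q-q_\sigma\|_Q\ge c(k+h^2)\qquad\text{for all small }k,h .$$

**Example 16 (condition (A) cannot be omitted).** Modify Example 15 by taking $d=-\mathbf 1_{(0,4/3)}(t)\phi_1(x)$, subtracting $\mathbf 1_{(0,4/3)}$ from $\bar q$, and adding a unit point mass at $t=4/3$ to $\bar\mu$. The state is unchanged, and (34) still defines $u_d\in L^2(I,H)$. Conditions (B) and (C) hold with $s=1$.

If $N$ is a power of two, the jump of $\bar q$ divides a time interval in the ratio $1:2$. So (33) gives $\|\bar q-q_\sigma\|_Q\ge ck^{1/2}$. In particular, the power of $k$ in (2) is optimal under the hypotheses of [11].

**Example 17 (the exponent in (30) is sharp for each $s<1$).** Choose $g=\omega\in L^\infty(\Omega)\cap\dot H^{s/2}$ that lies in no $\dot H^b$ with $b>s/2$, and such that $(\omega,\phi_1)>0$. For instance, multiply $\sum_{j\ge1}j^{-2}2^{-js/2}\sin(2^jx_1)$ by a nonzero test function and add a multiple of $\phi_1$. Put

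$$\bar\mu=\delta_T,\qquad\bar q(t)=-K(T-t),\qquad u_0=-M\phi_1,\qquad d=-M'\phi_1,\qquad u_d=\bar u .$$

Here $M'>0$ is determined by $\bar y(T)=0$. The derivative of $K*\bar q$ is bounded independently of $M$, so $\bar y'>0$ for large $M$. Thus $\bar q$ is optimal, and Assumption 3 holds for the given $s$.

Suppose the error were $O(k^{1/2+b})$ for some $b>s/2$, along $k=2^{-j}T$ with suitable $h$. By (33), the averages of $K$ over $(0,k)$ and $(0,2k)$ would differ by $O(k^b)$. Summing over dyadic $k$ gives

$$\sum_{\lambda_j\ge1/k}(\omega,\phi_j)^2\le c\Big(K(0)-\frac1k\int_0^kK\,dt\Big)\le ck^b .$$

Then $\omega\in\dot H^{b'}$ for all $b'<b$, a contradiction. In particular, (A) and (B) alone do not imply (3).

**Example 18 (condition (B) cannot be omitted).** Let $\phi$ be a normalized eigenfunction with eigenvalue $\lambda>\max\{1,\lambda_1\}$. Take $T=3$, $g=\phi_1$, $\omega=\phi_1+\phi$, $[q_{min},q_{max}]=[0,3]$, and

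$$\bar y=-(1-t)_+^2,\qquad\bar u=(\bar y+e^{-\lambda t})\phi_1-e^{-\lambda t}\phi,\qquad\bar q=(2-t)_+,\qquad\bar\mu=\mathbf 1_{(1,2)}\,dt .$$

The state equation holds with $u_0=-\phi$ and

$$d=\big(\bar q-\bar y'-\lambda_1\bar y+(\lambda-\lambda_1)e^{-\lambda t}\big)\phi_1 .$$

Conditions (A) and (C) hold with $s=1$, and $\beta=1$. Condition (B) fails on $[2,3]$. We show that $\|\bar q-q_\sigma\|_Q/k\to\infty$ for $N\in3\mathbb N$, $N\to\infty$ and $h\le k$.

Suppose instead that $\|\bar q-q_\sigma\|_Q\le Ck$ along a subsequence. Let $y_n$ be the weighted mean at $t_n$ of the state that belongs to $q_\sigma$ and is discretized in time only. By [11, Theorem 24], the time-discrete and fully discrete states differ by at most $ch^2(\log(T/k)+1)$ in $L^\infty(I,H)$. Hence $y_n=G_\sigma(q_\sigma)(t_n)+o(k)$. For $I_n\subset(1,3]$, a direct computation gives

$$\begin{aligned}Dy+\lambda_1y&=q_\sigma-\Pi_k\bar q+(\lambda-\lambda_1)\big((1+k\lambda)^{-n}-\Pi_ke^{-\lambda t}\big)\\&=q_\sigma-\Pi_k\bar q+\tfrac k2(\lambda-\lambda_1)\lambda(\lambda t_n-1)e^{-\lambda t_n}+O(k^2).\end{aligned}$$

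On $(2,3]$ we have $q_\sigma\ge0=\bar q$, so the right-hand side is at least $ck$. Since $y_N\le o(k)$, it follows that $y_n\le-c_1k$ at $t_n=2$, for some $c_1>0$.

On $(1,2)$ the right-hand side has $L^2$ norm $O(k)$. Solving backwards gives $y_n\le-c_1k+ck\sqrt{2-t_n}$. Thus $G_\sigma(q_\sigma)<0$, and hence $\mu_\sigma=0$, on a fixed interval $(2-\ell,2)$.

By Lemmas 10 and 11, a subsequence of $\mu_\sigma$ converges weakly-$*$ to a measure $\mu$ that satisfies (6) and vanishes on $(2-\ell,2)$. But $\bar q$ is strictly between its bounds on $(1,2)$, so (34) holds there with $\mu$ in place of $\bar\mu$. This forces $\mu=dt$ on $(1,2)$, a contradiction.
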